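# The Memory Cost of Skipping the Unlocking Phase in Disjoint-Access-Parallel Multi-word Compare and Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-word compare-and-swap ($k$-CAS) is usually implemented by locking its words, deciding the outcome, and unlocking them. Guerraoui, Kogan, Marathe and Zablotchi reduced the uncontended cost to $k+1$ CASes by leaving the words locked and handing the cleanup to a global reclamation scheme. We ask how much memory this saving takes when the whole implementation, reclamation included, is disjoint-access-parallel (DAP) and uncontended reads do not write.

Consider $m$ words and $n$ processes, with $3\le n\le m$ and fixed $k\ge3$, and count memory in base objects of unbounded size. We first prove that with $o(m\log n)$ objects, some sequential workload forces an average of $2k-1-o(1)$ updates (writes or CASes) per call, even with randomization. We match this with a lock-free DAP algorithm that uses $m$ objects and $2k-1$ CASes per uncontended call. We then give a randomized version with $O(m\log m)$ objects. In any sequential workload fixed in advance, each of its calls uses at most $k+1$ CASes with probability at least $1-1/m$, and no cleanup is left for later. If DAP is relaxed so that calls of the same process count as conflicting, $O(m\log n)$ objects suffice and the lower bound still applies.

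## 1 Introduction

Multi-word compare-and-swap (MCAS) atomically compares several words with expected values and, if they all match, replaces them. Two properties help a software implementation scale. It should be *disjoint-access-parallel* (DAP) [9], so that unrelated calls do not contend in memory. Its reads should also be *invisible*, meaning that they write nothing in the absence of contention.

Most implementations have three phases. A call locks its $k$ words by making them refer to a descriptor, sets a status field in the descriptor, and unlocks the words. This takes $3k+1$ CASes in the algorithm of Harris et al. [5] and $2k+1$ in later ones [16, 17].

Guerraoui et al. [4] observed that a call can return after the second phase, because readers can obtain values through the descriptor. Their algorithm uses $k+1$ CASes. To keep descriptors from accumulating, a reclamation scheme scans the epochs of all threads and unlocks the words that still refer to old descriptors. This scheme is not DAP, and in the worst case it brings the total back to $2k+1$. So can a DAP implementation with a fixed amount of memory do without the unlocking phase?

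We show that it can, and that the price is a logarithmic number of base objects per word. Let there be $m$ words and $n$ processes, where $3\le n\le m$ and $m$ is large. All three results concern implementations with invisible reads.

- **Lower bound (Theorem 5).** For fixed $k$, an obstruction-free DAP implementation with $o(m\log n)$ objects averages at least $2k-1-o(1)$ updates per call on some sequential workload. Reaching $k+1$ updates takes $\Omega(m\log n)$ objects, uniformly over $3\le k\le m^{1/5}$. Both statements allow randomization.
- **Eager algorithm (Theorem 6).** One object per word and $2k-1$ CASes per uncontended call suffice, deterministically.
- **Lazy algorithm (Theorem 8).** With $O(m\log m)$ objects, each call in a sequential workload fixed in advance uses at most $k+1$ CASes with probability at least $1-1/m$. Under a relaxed form of DAP, $O(m\log n)$ objects suffice.

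The lower bound holds under the relaxed form too. For randomized implementations and fixed $k\ge3$, the threshold is therefore $\Theta(m\log n)$ under relaxed DAP. It is the same under standard DAP when $n\ge m^{\Omega(1)}$.

Two observations explain the logarithm. First, a call that saves on unlocking leaves two of its words sharing an object. If these words then pass to groups of processes that never interact, neither group may reuse the object. An adversary can repeat this at logarithmically many scales. Second, an algorithm can limit the loss by randomly redistributing the *rights* to reuse status objects at every call. The unusable rights that reach a given call are then paid for by the growth of an entropy, which is at most logarithmic.

The results have three limitations. The lower bound counts writes as well as CASes. Our algorithms store large records and unbounded counters in single objects, so they establish tightness but are not proposed for practical use. Finally, for deterministic implementations under relaxed DAP, we only place the threshold between $\Omega(m\log n)$ and $O(mn)$.

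Section 2 gives the model and Section 3 the lower bound. Sections 4 and 5 present the algorithms. Section 6 discusses related work and Section 7 concludes. Appendix A proves the algorithms correct under arbitrary concurrency.

## 2 System Model

There are $n$ asynchronous processes. They communicate through base objects of arbitrary size, called *cells*, which support atomic load, write and CAS. An *update* is a write or a CAS, successful or not.

The implemented object consists of $m$ ordered *words*, each with at least two possible values. It supports a read of one word and a $k$-CAS on $k\ge2$ distinct words. The words named by a call are its *targets*. Implementations must be linearizable [8]. The lower bound assumes only obstruction-freedom, and the algorithms are lock-free. A randomized implementation gives each process a private random tape, and must have all required properties for every choice of tapes.

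A reachable configuration is *quiescent* if no call is pending. Reads are *invisible* if a read running solo from a quiescent configuration performs no update. A *workload* is a sequence of calls, with their processes and arguments, executed one at a time. It does not depend on the random tapes.

**Disjoint-access parallelism.** Two pending calls *contend* if their next steps access the same cell and at least one of these steps is an update. Let $t_0$ be the earlier of their invocations. A call is *recent* if it did not return before $t_0$.

An implementation is *DAP* if any two contending calls are joined by a path of recent calls in which consecutive calls share a target. This is the weak DAP of Attiya, Hillel and Milani [3]. In *relaxed DAP*, consecutive calls on the path may instead belong to the same process. Every DAP implementation is relaxed DAP.

**Cost.** Consider a call in a workload. A cell is *exposed before* (or *after*) the call if it is accessed by a solo read of one of the call's targets, started just before (or after) the call. The *cost* of the call is the number of its updates to exposed cells, counted from its first update to a cell exposed before it.

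Thus the lower bound does not charge for private bookkeeping or for initializing an unpublished descriptor. Our upper bounds count every update.

## 3 Impossibility

Fix a deterministic, obstruction-free, relaxed DAP implementation with invisible reads and $s$ cells. Reserve two processes $r$ and $r'$, which perform no calls in our workloads. For a quiescent configuration $C$, let $R(C,x)$ and $R'(C,x)$ be the sets of cells that $r$ and $r'$, respectively, access when reading $x$ solo from $C$. A *flip* is a successful $k$-CAS that changes the value of every target.

**Definition 1 (Separated Sets and Bonds).** Let $N_C(o)=\{x: o\in R'(C,x)\}$. A set $T$ of words is *separated* in $C$ if no cell $o$ satisfies both $N_C(o)\subseteq T$ and $|N_C(o)|\ge2$. Let a flip $a$ end in configuration $C'$. A cell $o$ is a *bond* of $a$ for two distinct targets $x,y$ if $a$ updates $o$ and $o\in R(C',x)\cap R(C',y)$.

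We begin with a standard consequence of DAP (cf. [3]).

**Lemma 2.** Let $\alpha$ and $\beta$ be finite sequences of calls with no common process and no common target. Execute them from a quiescent configuration, one call at a time. All interleavings give each call the same steps and end in the same configuration. No cell updated in one sequence is accessed in the other.

*Proof.* First consider single calls $c$ and $c'$. Say that two steps conflict if they access the same cell and one is an update. Suppose the two solo runs contain conflicting steps. Let $e$ be the earliest step of $c$ that conflicts with some step $e'$ of $c'$.

Run $c$ until just before $e$. It has updated no cell that the solo run of $c'$ accesses, so we can then run $c'$ until just before $e'$. The two calls now contend and no other call is recent, which contradicts relaxed DAP. Hence there is no conflict and the calls commute.

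In general, any two interleavings are related by swaps of adjacent calls. Moreover, any call of $\alpha$ is adjacent to any given call of $\beta$ in some interleaving. ∎

The next lemma shows that saving an update creates a bond.

**Lemma 3.** Let a flip $a$ in a workload lead from $C$ to $C'$, and let its target set $T$ be separated in $C$. If $a$ costs at most $k+j$, then $T$ can be partitioned into at most $j+1$ classes so that $a$ has a bond for any two words in the same class.

*Proof.* Number the steps of $a$. For $x\in T$, let $f(x)$ be its first update to a cell of $R'(C,x)$, and let $l(x)$ be its last update to a cell of $R(C',x)$. Both exist, since otherwise a read of $x$ would return the same value from $C$ and from $C'$.

By Lemma 2, every cell $o$ updated by $a$ has $N_C(o)\subseteq T$. Since $T$ is separated, the $k$ steps $f(x)$ are distinct.

We claim that $l(x)\ge f(y)$ for all $x,y\in T$. Otherwise, pause $a$ after step $l(x)$. The cells of $R(C',x)$ have their final contents, so a read of $x$ by $r$ returns the new value and updates nothing. No cell of $R'(C,y)$ has been updated, so a subsequent read of $y$ by $r'$ returns the old value. This violates linearizability.

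All the steps $f(x)$ and $l(x)$ count toward the cost, and $k-1$ of the former precede all of the latter. So $l$ takes at most $j+1$ values. Partition $T$ by the value of $l$. ∎

**Tree workloads.** Assume $n\ge3$ and $k\le m^{1/5}$, and put
$$d=\min\{\lfloor\log_2(n-1)\rfloor,\ \lfloor\tfrac15\log_2 m\rfloor\},\qquad g=\lceil m^{3/4}\rceil .$$
Take $m$ large enough that $d\ge1$, $2^dg\le m/3$ and $k^2/g^2\le 1/(dm)$. As $k^2/g^2\le m^{-11/10}$, this holds once $m$ exceeds an absolute constant.

Assign distinct processes, other than $r$ and $r'$, to the $2^d-1$ nodes in the top $d$ levels of a binary tree. Give all words to the root, and visit these nodes level by level. While the visited node holds at least $g$ words, its process performs a flip on $k$ of them. We may then *split* the flip, by moving one of its targets to the left child and another to the right child.

A finished node retains fewer than $g$ words. If the construction finishes, each level therefore contains at least $(m-2^dg)/2$ splits. The total number $L$ of splits then depends only on $m$ and $d$, and $L\ge dm/3$.

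**Lemma 4.** In a tree workload, at most $s$ split flips have a bond for the pair of words that they move.

*Proof.* Let $a$ and a later flip $b$ have such bonds $o_a$ and $o_b$. We show that $o_a\ne o_b$. Truncate the workload after $b$.

Call two nodes unrelated if neither is an ancestor of the other. Calls at unrelated nodes have different processes and disjoint targets. By Lemma 2, we may reorder the calls without changing their steps, provided that we keep the order along every path from the root.

Suppose the nodes of $a$ and $b$ are unrelated. Execute the calls of their common ancestors first, and apply Lemma 2 to the two remaining paths. It follows that $a$ and $b$ update no common cell.

Otherwise, $a$ lies on the path from the root to the node of $b$. Let $\beta$ consist of the calls after $a$ on this path, up to and including $b$. One of the two words moved by $a$, say $x$, is not a target in $\beta$.

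Insert a read of $x$ by $r$ immediately after $a$, and treat it as a call of $a$'s node. This read accesses $o_a$ and, being invisible, affects no other call. Now reorder so that the calls on the path come first. Lemma 2, applied to the read and $\beta$, shows that $b$ does not update $o_a$. But $b$ updates $o_b$. ∎

**Theorem 5.** Let $m$ be sufficiently large, $n\ge3$ and $2\le k\le m^{1/5}$, and let $d$ be as above. Consider an obstruction-free, relaxed DAP implementation with invisible reads and $s$ cells.

1. If it is deterministic and $s<dm/3$, there is an infinite workload of flips in which all but at most $s$ calls cost at least $2k-1$.
2. Even if it is randomized, for each $0\le j\le k-2$ there are arbitrarily long workloads of flips in which the expected fraction of calls costing at most $k+j$ is at most
$$\frac{4s}{\gamma\,dm},\qquad\text{where }\ \gamma=\frac{k-j-1}{(j+1)(k-1)} .$$

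*Proof.* A uniformly random $k$-subset of at least $g$ words contains two given words with probability at most $k^2/g^2$. By a union bound over the cells, it fails to be separated with probability at most $s/(dm)$.

For (1), a separated target set therefore always exists, and we always choose one. If the flip costs at most $2k-2$, Lemma 3 gives a bond for some pair, and we split the flip by moving that pair. Otherwise we do not split it. By Lemma 4 there are at most $s<L$ splits, so the construction never finishes.

For (2), choose each target set uniformly from the words of the visited node, and choose new values by a fixed rule. Split every flip, moving a uniformly random ordered pair of its targets. This random workload has $L$ calls and is independent of the tapes. Fix the tapes.

Suppose a flip has separated targets and costs at most $k+j$. Let $t_i$ be the class sizes given by Lemma 3. By the Cauchy–Schwarz inequality, the moved pair lies in one class with probability
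$$\frac{\sum_i t_i^2-k}{k(k-1)}\ \ge\ \frac{k^2/(j+1)-k}{k(k-1)}=\gamma .$$
Let $p$ be the expected fraction of calls costing at most $k+j$. Lemma 4 gives $s\ge\gamma L\,(p-s/(dm))$. Since $L\ge dm/3$ and $\gamma\le1$, we obtain $p\le4s/(\gamma dm)$.

The construction can be repeated any number of times, with the same bound for each repetition. Averaging over the tapes and then fixing the workload completes the proof. ∎

For $n\le m$ we have $d=\Theta(\log n)$. Taking $j=k-2$ gives an expected average cost of at least
$$(2k-1)\Big(1-\frac{4(k-1)^2s}{dm}\Big),$$
which is $2k-1-o(1)$ when $k$ is fixed and $s=o(m\log n)$. Taking $j=1$ and $k\ge3$ gives $\gamma\ge1/4$. So achieving cost $k+1$ on an expected half of the calls of every workload requires $s\ge dm/32$.

## 4 MCAS with $2k-1$ CAS and One Cell per Word

### 4.1 High-level Description

Each word $x$ has one cell, `root[x]`. A call reads its targets and checks their values. It then makes an *attempt*, which locks the first $k-1$ targets in increasing order. The attempt commits by installing the new value directly in the last target, and then unlocks the others. If a root has changed since the call read it, the attempt is undone and the call starts again.

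There is no status field. Instead, each word records, for every process, the latest attempt of that process to commit on it. A helper learns the outcome of an attempt from its last target, even if later calls have changed that word.

### 4.2 Technical Details

**Structures and Terminology.** A *state* of a word consists of a value `val` and an array `last` of $n$ counters, initially zero. An attempt $A$ is an immutable record, built locally, with the following fields:

- its process `owner` and a `number`, where each process numbers its attempts $1,2,\dots$;
- its targets $x_1<\dots<x_k$;
- the root contents `seen[j]` and the states `old[j]` that the call observed;
- the states `new[j]`, obtained from `old[j]` by storing the desired value and setting `last[owner]` to `number`.

A root holds its initial content or one of `Lock(A,j)`, `Old(A,j)` and `New(A,j)`, stored by value. The function `base` maps these, respectively, to the initial state, `A.old[j]`, `A.old[j]` and `A.new[j]`.

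**Algorithm.** Listing 1 gives the code. Starred lines belong to Section 5 and are omitted for now. An attempt *acquires* $x_j$ when a CAS for it on that root succeeds at Line 12 or 14. It *commits* when it acquires $x_k$.

*Listing 1: The eager algorithm, with the lazy extension starred.*

```
 1  resolve(x):
 2    loop
 3      e := load(root[x])
 4      if e is not a lock: return (e, base(e))
 5      let e = Lock(A,j)
 6*     if A.cell != none:
 7*       if load(A.cell) names A: return (e, A.new[j])
 8*       if load(root[x]) != e: continue
 9      release(A, run(A))

10  run(A):
11    for j := 1 to k-1:
12      CAS(root[A.x[j]], A.seen[j], Lock(A,j))
13      if load(root[A.x[j]]) != Lock(A,j): goto 15
14    CAS(root[A.x[k]], A.seen[k], New(A,k))
15    return base(load(root[A.x[k]])).last[A.owner] >= A.number

16  release(A, ok):
17    for j := k-1 downto 1:
18      CAS(root[A.x[j]], Lock(A,j), ok ? New(A,j) : Old(A,j))

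19  read(x): (e, state) := resolve(x); return state.val

20  MCAS(x[1..k], expected[1..k], desired[1..k]):
21    loop
22      for j := 1 to k:
23        (seen[j], old[j]) := resolve(x[j])
24        if old[j].val != expected[j]: return false
25      A := new attempt built from x, seen, old, desired
26      ok := run(A)
27*     if ok and A.cell != none: { certify(A); return true }
28      release(A, ok)
29      if ok: return true

30* certify(A):
31*   while (u := load(A.cell)).gen < A.gen:
32*     CAS(A.cell, u, (A.gen, A.owner, A.number))
```

**Theorem 6.** For every $k\ge2$, the eager algorithm is a deterministic, linearizable, lock-free, DAP implementation with invisible reads and $m$ cells. Running solo from a quiescent configuration, a successful $k$-CAS performs $2k-1$ CASes and no writes, and a failing one performs no update.

*Proof.* Appendix A proves linearizability, lock-freedom and DAP. By Lemma 14, no root holds a lock in a quiescent configuration, so `resolve` performs no update. A successful call performs $k$ CASes in `run` and $k-1$ in `release`. ∎

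## 5 MCAS with $k+1$ CAS and Logarithmic Memory per Word

We now add *certificate cells*, each initially $(0,\bot,\bot)$. After committing, a call may store the name (`owner`, `number`) of its attempt in one of them and leave its locks in place. A reader that finds such a lock consults the certificate at Line 7. The difficulty is to reuse certificate cells using only what a call learns from its own targets.

### 5.1 Memory Management

The right to use a certificate cell is a *token*, and tokens are held by *agents*. Each call has a set of agents as its *participants*, and one participant of a $k$-CAS is its *payer*. There are two variants.

| Variant | Agents and weights | Participants | Payer |
|---|---|---|---|
| Word | words, of weight 1 | the targets | the first target |
| Process | words, of weight 1, and processes, of weight $\lceil m/n\rceil$ | the targets and the caller | the caller |

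Fix an integer $q$. The state of an agent $z$ of weight $w_z$ includes a *pool* of $qw_z$ tokens. It also includes a vector `ver`, indexed by words and initially zero. A process keeps its state locally.

There is one token per certificate cell. It consists of the cell's address, a *generation* (initially 0), and a *stamp*, which is a set of pairs $(x,v)$ (initially empty). At Line 25, the call computes the new states of its participants as follows.

1. Let $V$ be the entrywise maximum of their vectors, and increment $V[x]$ for every target $x$. Each participant's new vector is $V$.
2. Call a token *free* if $V[x]>v$ for every pair $(x,v)$ in its stamp. If the payer has a free token, *select* the first one. Increment its generation, set its stamp to $\{(x,V[x]):x\text{ is a target}\}$, and record its cell and generation as `A.cell` and `A.gen`. Otherwise set `A.cell` to `none`.
3. Deal all the participants' tokens among them uniformly at random, preserving the pool sizes.

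These changes take effect only if the attempt commits. A used token is thus free when the call knows that every target of its previous user has since been overwritten, or is about to be.

### 5.2 Analysis

By Lemma 14, `resolve` performs no update when it runs solo from a quiescent configuration. In a workload, reads and failing calls therefore change nothing. A successful call makes one attempt, which commits. It performs $k+1$ CASes if it selects a token and $2k-1$ otherwise.

**Lemma 7.** Let $W$ be the total weight of all agents and $w$ the weight of a payer. In any workload, each successful $k$-CAS fails to select a token with probability at most $\big(W/(w2^q)\big)^w$.

*Proof.* Let $a_1,\dots,a_\ell$ be the successful $k$-CAS calls, ending with the one in question. The workload determines these calls and their participants.

Define functions $h_t$ on agents, going backward in time. Let $h_{\ell-1}$ be the indicator of the payer of $a_\ell$. For $1\le t<\ell$, let $\eta_t$ be the weighted mean of $h_t$ over the participants of $a_t$. Obtain $h_{t-1}$ from $h_t$ by assigning $\eta_t$ to these participants. Call $a_t$ *open* if $h_t(x)=0$ for one of its targets $x$. None of this depends on the random tapes.

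*Step 1: a token last stamped by a call that is not open is free for $a_\ell$.* Let $(x,v)$ belong to the stamp made by such a call $a_t$, so that $h_t(x)>0$. If none of $a_{t+1},\dots,a_{\ell-1}$ targets $x$, then $h_{\ell-1}(x)>0$. Hence $x$ is the payer and a target of $a_\ell$, which computes $V[x]=v+1$.

Otherwise, let $a_i$ be the first of these calls to target $x$. Then $\eta_i=h_t(x)>0$. So after $a_i$, some agent $z$ has both $h_i(z)>0$ and `ver[x]` $>v$. Such an agent also exists at each later index. If $z$ does not participate in the next call, keep $z$. If it does, that call has positive mean and passes the vector entry to all its participants, one of which qualifies. At index $\ell-1$ this agent must be the payer, so $a_\ell$ computes $V[x]>v$.

*Step 2: the open calls satisfy $\sum\eta_t\le w\ln(W/w)$.* Let $\varphi(u)=u\ln(1/u)$, with $\varphi(0)=0$, and put
$$\Phi_t=\sum_z w_z\,\varphi(h_t(z)).$$
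Averaging preserves $\sum_z w_zh_t(z)=w$. We have $\Phi_{\ell-1}=0$, and concavity gives $\Phi_{t-1}\ge\Phi_t$ and $\Phi_0\le w\ln(W/w)$.

Let $a_t$ be open, and let its participants have total weight $U$. One of them has weight 1 and value 0 under $h_t$. Concavity over the others gives
$$\Phi_{t-1}-\Phi_t\ \ge\ U\varphi(\eta_t)-(U-1)\,\varphi\!\Big(\frac{U\eta_t}{U-1}\Big)=U\eta_t\ln\frac U{U-1}\ \ge\ \eta_t .$$
Summing over $t$ proves the claim.

*Step 3: concentration.* Mark a token permanently when an open call selects it. Let $Z_t$ be the product, over the tokens marked by the end of $a_t$, of $1+h_t(z)$, where $z$ holds the token after $a_t$. Thus $Z_0=1$.

Condition on the execution before $a_t$, and suppose that its participants hold $N$ marked tokens. These contribute $(1+\eta_t)^N$ to $Z_{t-1}$. After selection there are $N'$ marked tokens among the participants, where $N'\le N+1$ if $a_t$ is open and $N'=N$ otherwise.

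The marked tokens are dealt to a uniformly random $N'$-subset of the participants' pool slots. Give each slot of agent $z$ the value $1+h_t(z)$. These values have mean $1+\eta_t$. Maclaurin's inequality states that the average product over all $N'$-subsets of a list of nonnegative numbers is at most the $N'$-th power of their mean. So the conditional expectation of $Z_t$ is at most $(1+\eta_t)Z_{t-1}$ if $a_t$ is open, and at most $Z_{t-1}$ otherwise. By Step 2,
$$\mathbb E[Z_{\ell-1}]\le\exp\Big(\sum_{a_t\text{ open}}\eta_t\Big)\le(W/w)^w .$$
If the payer of $a_\ell$ has no free token, then all its $qw$ tokens are marked, by Step 1. In that case $Z_{\ell-1}=2^{qw}$. Markov's inequality completes the proof. ∎

**Theorem 8.** For every $k\ge2$, there are randomized, linearizable, lock-free implementations with invisible reads such that:

1. one is DAP and uses $m(1+2\lceil\log_2m\rceil)$ cells;
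2. for $n\le m$, another is relaxed DAP and uses at most $m(1+6\lceil\log_2 2n\rceil)$ cells.

In both, each call of any workload performs no writes and at most $2k-1$ CASes. With probability at least $1-1/m$, it performs at most $k+1$ CASes.

*Proof.* Appendix A proves correctness. For (1), use the word variant with $q=2\lceil\log_2m\rceil$. Lemma 7 applies with $w=1$ and $W=m$.

For (2), use the process variant with $q=2\lceil\log_2 2n\rceil$. Here $w=\lceil m/n\rceil$, and $W=m+nw$ is at most both $2nw$ and $3m$. The failure probability is at most $(2n)^{-w}\le1/(2nw)\le1/m$. Each variant uses $m+qW$ cells. ∎

**A deterministic alternative.** In the process variant, give each process $m$ tokens and each word none, and omit the deal. Appendix A does not depend on the pool sizes or on how tokens are dealt.

In a workload, a token that is not free has a pair $(x,V[x])$ in its stamp, for some word $x$ outside the current targets. Distinct calls stamp distinct pairs, so at most $m-k$ tokens are not free. This gives $k+1$ CASes deterministically, under relaxed DAP, with $m+nm$ cells.

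## 6 Related Work

**Implementations of MCAS.** Table 1 compares uncontended costs. The earlier algorithms operate on machine words, while ours need large cells.

*Table 1: CASes per successful uncontended $k$-CAS.*

| Algorithm | CASes | Remarks |
|---|---|---|
| Harris et al. [5] | $3k+1$ | |
| Sundell [16] | $2k+1$ | readers write |
| Unno et al. [17] | $2k+1$ | version bits in each word |
| Sugiura and Ishikawa [15] | $2k$ | blocking |
| Guerraoui et al. [4] | $k+1$ | up to $k$ more in non-DAP cleanup |
| **Theorem 6** | $2k-1$ | DAP, $m$ large cells |
| **Theorem 8(1)** | $k+1$ with probability $\ge 1-1/m$ | DAP, $O(m\log m)$ large cells, workload fixed in advance |

Leaving ownership records in place goes back at least to the transactional memory of Herlihy et al. [7]. Arbel-Raviv and Brown [2] reuse two descriptors per process in the algorithm of [5]. They rely on a descriptor being unnecessary once its call ends, which no longer holds when unlocking is skipped.

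**Lower bounds.** The bound of Guerraoui et al. [4] is $k$. It concerns the distinct locations to which a call applies CAS in a contended execution. Ours concerns updates in sequential executions, so neither implies the other.

Kuznetsov and Ravi [10] show that a transaction in an opaque, progressive, DAP transactional memory must protect an amount of data linear in its write set. This is akin to the locking half of Lemma 3. Other costs of combining DAP with invisible reads appear in [3, 11]. We know of no earlier lower bound that charges for unlocking or relates it to total memory.

**General techniques.** Ordered acquisition with non-recursive helping follows Shavit and Touitou [14]. Recording each process's latest operation in the object's state follows Herlihy [6]. Our vectors are vector clocks [12]. Mukund and Sohoni [13] recycle timestamps using causal knowledge, and entropy is a known potential function for averaging processes [1]. Lemma 7 uses that potential to bound the number of tokens that cannot yet be recycled.

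## 7 Conclusion

For DAP implementations with invisible reads and fixed $k\ge3$, the unlocking phase can be traded for memory. With $o(\log n)$ cells per word, $2k-1$ updates per call are necessary up to a vanishing term, and one cell per word achieves this. With logarithmically many cells per word and randomization, $k+1$ CASes suffice with high probability on workloads fixed in advance. It remains open whether logarithmic memory suffices deterministically, or with cells the size of a machine word.

## References

1. D. Aldous and D. Lanoue. A lecture on the averaging process. *Probability Surveys* 9, 2012.
2. M. Arbel-Raviv and T. Brown. Reuse, don't recycle: Transforming lock-free algorithms that throw away descriptors. *DISC*, 2017.
3. H. Attiya, E. Hillel and A. Milani. Inherent limitations on disjoint-access parallel implementations of transactional memory. *Theory of Computing Systems* 49(4), 2011.
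4. R. Guerraoui, A. Kogan, V. J. Marathe and I. Zablotchi. Efficient multi-word compare and swap. *DISC*, 2020.
5. T. L. Harris, K. Fraser and I. A. Pratt. A practical multi-word compare-and-swap operation. *DISC*, 2002.
6. M. Herlihy. A methodology for implementing highly concurrent data objects. *ACM TOPLAS* 15(5), 1993.
7. M. Herlihy, V. Luchangco, M. Moir and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. *PODC*, 2003.
8. M. Herlihy and J. M. Wing. Linearizability: A correctness condition for concurrent objects. *ACM TOPLAS* 12(3), 1990.
9. A. Israeli and L. Rappoport. Disjoint-access-parallel implementations of strong shared memory primitives. *PODC*, 1994.
10. P. Kuznetsov and S. Ravi. On the cost of concurrency in transactional memory. arXiv:1103.1302, 2011.
11. P. Kuznetsov and S. Ravi. Progressive transactional memory in time and space. arXiv:1502.04908, 2015.
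12. F. Mattern. Virtual time and global states of distributed systems. *Parallel and Distributed Algorithms*, 1989.
13. M. Mukund and M. Sohoni. Keeping track of the latest gossip in a distributed system. *Distributed Computing* 10(3), 1997.
14. N. Shavit and D. Touitou. Software transactional memory. *PODC*, 1995.
15. K. Sugiura and Y. Ishikawa. Implementation of a multi-word compare-and-swap operation without garbage collection. *IEICE Transactions on Information and Systems* E105-D(5), 2022.
16. H. Sundell. Wait-free multi-word compare-and-swap using greedy helping and grabbing. *International Journal of Parallel Programming* 39(6), 2011.
17. M. Unno, K. Sugiura and Y. Ishikawa. Efficient and robust lock-free multi-word compare-and-swap via contention-aware helping. arXiv:2607.06034, 2026.

## A Appendix: Correctness of the Algorithms

The following lemmas cover the eager algorithm and both lazy variants, in every execution and for all random tapes.

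### A.1 Linearizability and Lock-freedom

**Lemma 9.** A content that has left a root never returns to it.

*Proof.* An initial content is never installed by a CAS. Every other content can replace only one specific predecessor. At the first return of a content, its predecessor would therefore have had to return earlier. ∎

An attempt $A$ *settles* when some process first reaches Line 15 of `run(A)`.

**Lemma 10.** An attempt $A$ acquires a prefix of its targets, in order. No lock of $A$ is removed before $A$ settles, and $A$ acquires nothing afterwards. If $A$ settles without committing, then a CAS for $A$ has failed on its first unacquired target.

*Proof.* Line 13 enforces the order. A lock of $A$ is removed either by a `release` of $A$, or by an attempt whose owner obtained that lock at Line 7, after $A$ was certified. Both events follow a complete `run(A)`.

Consider the first process to reach Line 15, and let $i$ be the index of its last CAS. It saw all the earlier locks installed. After this CAS, the root of $x_i$ never holds `A.seen[i]` again, by Lemma 9. So $A$ acquires none of $x_1,\dots,x_i$ later.

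If $i=k$, this CAS failed or $A$ committed. If $i<k$, the process did not find `Lock(A,i)` at Line 13. No lock of $A$ had yet been removed, so its CAS failed and $A$ never acquires $x_i$. By Line 13, $A$ never acquires a later target either. ∎

In particular, once a `release` of $A$ completes, no root holds a lock of $A$ again.

Define the *current state* of a word whose root holds $e$ as `base(e)`, with one exception: it is `A.new[j]` if $e$ is `Lock(A,j)` and $A$ has committed. In the process variant, we regard the owner's state as changing at the commit.

**Lemma 11.**

- (a) Current states change only at commits. The commit of $A$ changes each $x_j$ from `A.old[j]` to `A.new[j]`, and changes no other word.
- (b) If `resolve(x)` returns $(e,S)$, then at some moment during it the root holds $e$ and the current state is $S$. The state remains $S$ as long as the root holds $e$.
- (c) `run(A)` returns true exactly when $A$ has committed, unless the owner has already completed its `release` of $A$.

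*Proof.* We use joint induction on the execution.

For (b), a return at Line 4 is immediate. At Line 7, the owner has certified $A$, so $A$ has committed, by (c). If the commit preceded the load at Line 3, take the moment of that load. Otherwise take the moment just after the commit, when all locks of $A$ are present by Lemma 10.

For (c), $A$ has settled by Line 15. The `base` of the content loaded there was the current state of $x_k$ just after that content was installed. The attempts of a process commit in increasing order of number, so by (a) the entries of `last` never decrease. If $A$ committed, the content was installed at or after the commit, and the test succeeds. If $A$ did not commit and the test succeeds, then a later attempt of its owner has committed. The owner has then completed its `release` of $A$.

For (a), just before $A$ acquires $x_j$, the state of $x_j$ is `A.old[j]`, by (b). Installing a lock preserves this state. At the commit all locks of $A$ are present, so all $k$ states change as claimed. Finally, suppose a CAS at Line 18 succeeds. The owner has then not completed its `release`, so by (c) the argument `ok` is the final outcome of $A$. This CAS therefore preserves the state. ∎

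**Lemma 12.** The algorithms are linearizable.

*Proof.* By Lemma 11(c), the owner learns the outcome of each of its attempts correctly. A call therefore has at most one committed attempt, and a completed call returns true exactly when it has one. By Lemma 10, the commit occurs during the call.

Linearize every call with a committed attempt at its commit. Linearize a read or a failing call at the moment that Lemma 11(b) provides for its last `resolve`. By Lemma 11(a) and Line 24, the responses follow the sequential specification. ∎

**Lemma 13.** The algorithms are lock-free.

*Proof.* Suppose that only finitely many calls return in an infinite execution. There are then finitely many calls and finitely many commits.

Suppose that some root changes infinitely often, and let $x$ be the largest such word. An attempt contributes at most two contents to a root, so infinitely many attempts acquire $x$. Choose one, $A$, that never commits and whose iteration of Line 21 began after the roots above $x$ stopped changing.

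Then $x=x_j$ for some $j<k$. The lock of $A$ on $x$ is eventually removed, so $A$ settles. The root of $x_{j+1}$ holds `A.seen[j+1]` forever. Hence $A$ does not acquire it, and yet no CAS for $A$ fails on it. This contradicts Lemma 10.

So all roots eventually stop changing. Certificate cells do too, since each commit causes at most one successful CAS on them. From then on:

- a new iteration of `resolve` that does not return would remove a lock;
- a new iteration of `MCAS` that does not return false would acquire $x_1$;
- a new iteration of the loop in `certify` would change its cell.

None of these can happen, so no process takes infinitely many steps, a contradiction. ∎

### A.2 Certificates and Disjoint-access Parallelism

Lemma 11(a) gives the following facts about the lazy variants, by induction on commits.

- The entry `ver[x]` in the current state of $x$ is the number of commits on $x$. No agent has a larger entry for $x$.
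- Each certificate cell has exactly one token in the current pools. We call its holder the *home* of the cell. The home moves only at a commit, between participants of that commit.
- The committed attempts that select a given cell have generations $1,2,\dots$, in commit order.

**Lemma 14.**

- (a) If $A$ and a later attempt $B$ both commit and select the same cell, then no lock of $A$ remains after $B$ commits.
- (b) If a root holds a lock of $A$ after the call that built $A$ has returned, then `A.cell` exists and names $A$.

*Proof.* For (a), it suffices to treat consecutive committed attempts that select the cell. The token with $A$'s stamp is free for $B$. So by the time $B$ has committed, each target of $A$ has had a commit later than $A$'s. At that commit its root held a content of the later attempt. By Lemma 9, the lock of $A$ cannot return.

For (b), the owner cannot have executed `release` on $A$, so it completed `certify(A)`. From then on, the cell's generation is at least `A.gen`. Only committed attempts are certified, so a larger generation would contradict (a). The only committed attempt with this cell and generation is $A$. ∎

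**Lemma 15.** The eager algorithm and the word variant are DAP. The process variant is relaxed DAP.

*Proof.* Let $c$ and $c'$ contend, and let $t_0$ be the earlier of their invocations. In the eager algorithm, take the participants of a call to be its targets. Let *linked* be the smallest equivalence relation on agents under which the participants of each recent call are equivalent. It suffices to link a participant of $c$ to one of $c'$.

*Contention on a root.* A call accesses the roots of its own targets, and those of attempts $A$ that it helps at Line 9. Such an $A$ shares a target with the helper.

We claim that the call that built $A$ is recent. If $A$ has no certificate cell, this follows from Lemma 14(b), applied at Line 3. Otherwise the root held the lock at Lines 3 and 8, and hence also at Line 7, when the cell did not name $A$. Lemma 14(b) again proves the claim. The word whose root is contended is therefore linked to targets of both $c$ and $c'$.

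*Contention on a certificate cell $\sigma$.* All homes of $\sigma$ from $t_0$ onward are linked to one another. One of the calls, say $c'$, is certifying an attempt that committed after $t_0$. Its payer was the home of $\sigma$ just before that commit. If $c$ is also in `certify`, the same holds for $c$, and we are done.

Otherwise $c$ is at Line 7. At some time $t\ge t_0$ it loaded a lock of an attempt $A$ from the root of its target $x$, where `A.cell` is $\sigma$. We link $x$ to an agent that is the home of $\sigma$ at some time from $t_0$ onward.

**Case 1: $A$ has not committed by time $t$.** Its call is recent, by Lemma 14(b). We show that its payer is the home of $\sigma$ at time $t$. In the word variant, the locks of an uncommitted attempt are removed only by `release`, in decreasing order. So $x_1$ is still locked by $A$ and has state `A.old[1]`. In the process variant, the owner has not finished with $A$ and still has the state from which it built $A$. In both variants, the call that built $A$ links $x$ to the payer.

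**Case 2: $A$ commits between $t_0$ and $t$.** Its call is recent, and its payer is the home of $\sigma$ just before the commit.

**Case 3: $A$ commits before $t_0$.** Let $B$ be the next committed attempt to select $\sigma$. It exists because $c'$ is certifying such an attempt. By Lemma 14(a), $B$ commits after $t$.

Let $(x,v)$ belong to $A$'s stamp. The lock of $A$ stays on $x$ until time $t$, so at $t_0$ no agent has `ver[x]` $>v$. Afterwards, an agent obtains such an entry only at a commit whose participants include $x$ or an agent that already has one. All these agents are therefore linked to $x$. They include the participants of $B$, because the token is free for $B$. One of those participants is the home of $\sigma$ just before $B$ commits. ∎
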